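# Error exponents of the visual classification method and the width of its scale window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The visual classification method is the Gaussian kernel rule on $\mathbb R^n$ with a scale selected from a window $[a_l,b_l]$, where $l$ is the sample size. Meng, Leung and Xu proved that its risk converges to the Bayesian risk under density and continuity assumptions. We study the probability of a fixed excess risk $\varepsilon\in(0,1)$ when $b_l\to0$ and $la_l^n\to\infty$. Suppose that $b_l/a_l\to\infty$ and that scales at which the blurred sample loses much contrast are discarded before selection. Then, for every distribution, this probability has an exponential rate of decay of at least $I$, where $I\ge\varepsilon^2/2$ is explicit and dimension-free. For non-atomic inputs and $\varepsilon$ below the integrated margin of the noisy region, no universally consistent rule has a larger exponent. The condition $b_l/a_l\to\infty$ is necessary for this guarantee in every dimension. For fixed $\varepsilon\le1/2$, the number of octaves needed to secure the exponent $\varepsilon^2/4$ for all distributions is $e^{\Theta(n)}$, and the worst-case exponent of a deterministic scale is $\varepsilon^2(3/4)^{n/2}$ up to absolute constants.

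**Keywords:** Error exponent; Pattern classification; Scale selection; Visual classification method

## 1. Introduction

In pattern classification, a discriminant function learned from a random sample may be poor because the sample is unrepresentative. Consistency says that the probability of this event tends to zero. The error exponent, which is the exponential rate of that decay, determines how many observations are needed to reach a high level of confidence.

The visual classification method (VCM) [18] blurs the labelled sample with a Gaussian and classifies by the sign of the resulting image. Meng, Leung and Xu [15] proved that it converges to the Bayesian risk when its scale is cross-validated in a window of fixed ratio. They assume a density on a bounded domain and a continuity condition, and obtain no exponent.

The strongest distribution-free bound for kernel rules that we know of is due to Devroye and Krzyżak [6]; see [5, Theorem 10.1], and [5, Chapter 25] for data-driven scales. It gives the exponent $\varepsilon^2/(32\rho^2)$ for an excess risk $\varepsilon$, where the covering constant $\rho$ grows with the dimension $n$. Under smoothness or complexity assumptions, there are rates for the expected risk [2,9] and minimax exponential bounds of the right order [16]. Exponents for empirical risk minimization over a fixed class are studied in [10]. Exact exponents are known for the $L^1$ error of density estimates [4,13].

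Our aim is to find the error exponent of the VCM without any assumption on the input distribution. The answer depends on the width of the scale window. For windows satisfying the usual conditions (3), we prove the following.

- If the ratio of the window tends to infinity, a screening of the scales gives a dimension-free exponent $I(P,\varepsilon)$ for every distribution $P$ (Theorem 3). Under the noise conditions of Theorem 4, this exponent is exact and is optimal among universally consistent rules.
- If the ratio does not tend to infinity, no selection rule has this guarantee. For fixed $\varepsilon\le1/2$, the number of octaves needed to secure the exponent $\varepsilon^2/4$ for all distributions is exponential in $n$ (Theorems 3 and 5).
- Every selection rule has exponent at least $\frac12\varepsilon^2(3/4)^{n/2}$. For deterministic scales and $\varepsilon\le1/2$, this is sharp within a factor of 12 (Theorems 3 and 5).
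- If the inputs have a density, the original procedure of [15] attains $I(P,\varepsilon)$ without screening (Theorem 3).

Section 2 formulates the problem and reviews the method. Section 3 proves the convergence theorems. Section 4 treats synthetic distributions, including those that show the limits of narrow windows. Section 5 concludes.

## 2. Visual classification method

Let $D_l=\{(x_i,y_i)\}_{i=1}^l$ be an i.i.d. sample from a distribution $P$ on $\mathbb R^n\times\{-1,1\}$. Write $\mu$ for the law of $x$, $m(x)=E(y\mid x)$, and $\|\cdot\|_\mu$ for the norm of $L^1(\mu)$. The risk of a discriminant function $f:\mathbb R^n\to\{-1,1\}$ is $R(f)=P\{f(x)\ne y\}$. Its excess over the Bayesian risk $OPT$ is

$$\mathcal E(f)=R(f)-OPT=\int_{\{fm<0\}}|m|\,d\mu. \tag{1}$$

As in [15], a learning strategy $D_l\mapsto\hat f_l$ is *strongly convergent* for $P$ if $\mathcal E(\hat f_l)\to0$ in probability. It is *universally consistent* if this holds for every $P$.

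Let $g_\sigma(x)=(2\pi\sigma^2)^{-n/2}e^{-|x|^2/2\sigma^2}$. The blurred image at scale $\sigma$ and its discriminant function are

$$F_\sigma(x)=\frac1l\sum_{i=1}^l y_i\,g_\sigma(x-x_i),\qquad f_\sigma=\operatorname{sgn}F_\sigma, \tag{2}$$

with $\operatorname{sgn}0=1$. A *window* is a deterministic sequence of intervals $[a_l,b_l]\subset(0,\infty)$. It is *admissible* if

$$b_l\to0,\qquad la_l^n\to\infty. \tag{3}$$

It spans $J_l=\lfloor\log_2(b_l/a_l)\rfloor$ *octaves*. A *selector* is a measurable choice $\sigma^*=\sigma_l^*(D_l)\in[a_l,b_l]$, and it defines the strategy $f_{\sigma^*}$.

In [15], $a_l$ and $b_l$ are constant multiples of $l^{-1/(2n+2)}$, so the window is admissible, and $\sigma^*$ minimizes a cross-validation error. Theorem 3 of [15] gives strong convergence when $\mu$ has a density $p$ on a bounded open set and $mp$ is continuous on its closure.

Throughout, $0<\varepsilon<1$. The *error exponent* of a strategy is

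$$\mathrm{Ex}(P,\varepsilon)=\liminf_{l\to\infty}-\frac1l\ln P^l\{\mathcal E(\hat f_l)\ge\varepsilon\}. \tag{4}$$

Put $h=1-\sqrt{1-m^2}$, and define

$$H(P,\varepsilon)=\inf\Big\{\int_Ah\,d\mu:\int_A|m|\,d\mu\ge\varepsilon\Big\},\qquad I(P,\varepsilon)=-\ln\big(1-H(P,\varepsilon)\big). \tag{5}$$

Here $A$ ranges over Borel sets, and $H=1$ if no set qualifies. Jensen's inequality, applied to $|m|1_A$, gives

$$H\ge1-\sqrt{1-\varepsilon^2}\ge\frac{\varepsilon^2}2,\qquad I\ge-\frac12\ln(1-\varepsilon^2). \tag{6}$$

**Remark 1.** Several of our tools are classical. The cell argument in Theorem 1 is that of [5,6]. A Chernoff bound over $e^{o(l)}$ test functions is the device behind large deviations on partitions [4]. The minimizer of the exponential loss is familiar from boosting [8]. All lower bounds on probabilities use Bahadur's change of measure [3]. Preferring structures that persist across scales is an idea of scale-space theory [12,17], and we find such scales by a standard pigeonhole argument.

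## 3. Theoretical conclusions on the VCM

We begin with a bound at a fixed scale. Let $p_\sigma=g_\sigma*\mu$ and $k_\sigma(x,z)=g_\sigma(x-z)/p_\sigma(x)$, and set

$$T_\sigma\psi(x)=\int k_\sigma(x,z)\psi(z)\,d\mu(z),\qquad W_\sigma(z)=\int k_\sigma(x,z)\,d\mu(x),\qquad\rho_n=(4/3)^{n/2}.$$

Thus $W_\sigma(z)$ is the total influence of an observation placed at $z$, and $\int W_\sigma\,d\mu=1$.

**Theorem 1.** *Let $P$ be any distribution and let $\sigma>0$.*

*(a) For every $z$, $W_\sigma(z)\le\rho_n$. Equality holds when $\mu$ has density $g_\sigma(\cdot-z)$.*

*(b) For every $l$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E(f_\sigma)\le B(l,\sigma)+\sqrt{\frac{2\rho_n\ln(1/\delta)}l}+\frac{4\rho_n\ln(1/\delta)}{3l}, \tag{7}$$

*where*

$$B(l,\sigma)=\|T_\sigma m-m\|_\mu+\int\min\Big\{2,\sqrt{g_\sigma(0)/(lp_\sigma)}\Big\}\,d\mu.$$

*Moreover, $B(l,\sigma)\to0$ uniformly over any admissible window.*

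**Proof.**

*Step 1: the covering constant.* By translation and scaling, take $z=0$ and $\sigma=1$. Consider the probability densities $\psi_x(t)=\pi^{-n/2}\exp(-|t-\frac{\sqrt3}2x|^2)$. Completing the square gives

$$\int\frac{\psi_x\psi_{x'}}{g_1}\,dt=\rho_n\exp\Big(\langle x,x'\rangle-\tfrac14|x|^2-\tfrac14|x'|^2\Big).$$

Put $\bar\psi=\int\psi_x\,e^{-|x|^2/4}d\mu(x)$. Then $\int\psi_x\bar\psi/g_1\,dt=\rho_ne^{-|x|^2/4}p_1(x)/g_1(x)$. By Jensen's inequality,

$$\frac{g_1(x)}{p_1(x)}\le\rho_ne^{-|x|^2/4}\int\psi_x\frac{g_1}{\bar\psi}\,dt.$$

Integration against $\mu$ gives $W_1(0)\le\rho_n\int g_1=\rho_n$. If $\mu$ has density $g_1$, then $W_1(0)=\int g_1^2/g_{\sqrt2}=\rho_n$.

*Step 2: localization.* Tile $\mathbb R^n$ by a grid of cubes $C$ of diameter $\sigma$. On $C$ we have $p_\sigma\ge e^{-1/2}g_\sigma(0)\mu(C)$, so

$$\int_C\frac{g_\sigma(0)}{p_\sigma}\,d\mu\le e^{1/2}. \tag{8}$$

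Hence, for every $z$ and a constant $C_n$ depending only on $n$,

$$\int|x-z|\,k_\sigma(x,z)\,d\mu(x)\le e^{1/2}\sum_C\sup_{x\in C}|x-z|e^{-|x-z|^2/2\sigma^2}\le C_n\sigma. \tag{9}$$

By (9), $\|T_\sigma\psi-\psi\|_\mu=O(\sigma)$ for bounded Lipschitz $\psi$. Such functions are dense in $L^1(\mu)$, and $T_\sigma$ has norm at most $\rho_n$ on that space. Therefore

$$\lim_{\sigma\to0}\|T_\sigma\psi-\psi\|_\mu=0\qquad\text{for all }\psi\in L^1(\mu). \tag{10}$$

By (8) and Jensen's inequality, a fixed bounded set contributes $O((l\sigma^n)^{-1/2})$ to the integral in $B(l,\sigma)$ when $\sigma\le1$. Its complement contributes at most twice its mass. This proves the last assertion.

*Step 3: concentration.* By (1), $\mathcal E(f_\sigma)\le Z:=\|F_\sigma/p_\sigma-m\|_\mu$. At each point, $F_\sigma/p_\sigma$ has mean $T_\sigma m$, first absolute moment at most 1, and variance at most $g_\sigma(0)/(lp_\sigma)$. Thus $EZ\le B(l,\sigma)$.

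Deleting the $i$th summand of $F_\sigma$ changes $Z$ by at most $W_\sigma(x_i)/l$. So the Doob martingale of $Z$ has increments bounded by $2\rho_n/l$, with conditional variances at most $EW_\sigma^2/l^2\le\rho_n/l^2$.

Freedman's inequality [7] bounds the upper tail of a centred martingale with increments at most $b$ and total conditional variance at most $v$ by $\exp(-t^2/(2v+2bt/3))$. Taking $v=\rho_n/l$ and $b=2\rho_n/l$ and solving for $t$ yields (7). □

The constant $\rho$ in [5,6] is an upper bound for $W_\sigma$, so part (a) identifies its least possible value for the Gaussian kernel. In (7), the variance factor is $\rho_n$ rather than its square. Section 4 shows that this factor is unavoidable for deterministic scales.

The factor can, however, be removed by looking at several scales. Define the *contrast* of the image and the *contrast loss* by

$$V(\sigma)=\int|F_\sigma(x)|\,dx,\qquad\Delta(\sigma)=V(\sigma/2)-V(\sigma).$$

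Both depend on the sample alone. The next theorem says that most octaves lose little contrast, and that at such a scale the image has little mass near its decision boundary.

**Theorem 2.** *The following hold for every sample.*

*(a) $\Delta\ge0$, and $\sum_{j\in\mathbb Z}\Delta(2^ja)\le1$ for every $a>0$.*

*(b) Let $r\ge\sqrt n$, and let $\Omega$ be the set of points within distance $r\sigma$ of a zero of $F_\sigma$. Then*

$$\int_\Omega|F_\sigma|\,dx\le e^{4r^2}\Delta(\sigma)^{1/4}. \tag{11}$$

**Proof.**

*Step 1.* Convolution with a Gaussian contracts $L^1(dx)$. Hence $V$ is non-increasing with values in $[0,1]$, and the sum in (a) telescopes.

*Step 2.* For (b), rescale so that $\sigma=1$. Let $\tau^2=3/4$ and $u_\pm=g_\tau*(F_{1/2})^\pm$. Then $F_1=u_+-u_-$ and $\int(u_++u_-)=V(1/2)\le1$. Consequently,

$$\Delta(1)=2\int\min(u_+,u_-).$$

Let $u^*(z)=\sup_{|v|\le2r}(u_++u_-)(z+v)$. Since $|z+v|^2\ge|z|^2/2-|v|^2$,

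$$\int u^*\le\int\sup_{|v|\le2r}g_\tau(z+v)\,dz\le2^{n/2}e^{8r^2/3}.$$

*Step 3.* We have the identity $g_\tau(z-t)^2=e^{|z-x|^2/\tau^2}g_\tau(x-t)\,g_\tau(2z-x-t)$. With $\kappa=e^{4r^2/3}$, the Cauchy–Schwarz inequality therefore gives

$$u_\pm(z)^2\le\kappa\,u_\pm(x)\,u_\pm(2z-x)\qquad\text{whenever }|z-x|\le r. \tag{12}$$

Let $z\in\Omega$, and choose $x$ with $|z-x|\le r$ and $u_+(x)=u_-(x)=:u_0$. By (12),

$$F_1(z)^2\le\max(u_+,u_-)(z)^2\le\kappa\,u_0\,u^*(z).$$

Exchanging $x$ and $z$ in (12), for both signs, gives $u_0^2\le\kappa\min(u_+,u_-)(z)\,u^*(z)$. Hence

$$|F_1|^4\le\kappa^3\min(u_+,u_-)\,(u^*)^3\qquad\text{on }\Omega.$$

By Hölder's inequality and Step 2, $\int_\Omega|F_1|\le2^{3n/8}e^{3r^2}\Delta(1)^{1/4}$. This implies (11), because $r^2\ge n$. □

This suggests a modification of the learning strategy. Call a selector *screened* if, whenever $J_l\ge1$,

$$\Delta(\sigma^*)\le J_l^{-1/2}. \tag{13}$$

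By Theorem 2(a), fewer than $\sqrt{J_l}$ of the $J_l$ scales $2a_l,4a_l,\dots,2^{J_l}a_l$ violate (13). One may therefore discard those scales and minimize any cross-validation error over the rest. We can now state the main theorem.

**Theorem 3.** *Let the window be admissible, let $P$ be any distribution, and let $0<\varepsilon<1$. Write $H=H(P,\varepsilon)$.*

*(a) If $b_l/a_l\to\infty$, every screened selector satisfies*

$$\mathrm{Ex}(P,\varepsilon)\ge I(P,\varepsilon).$$

*More generally, if $0<\eta<1$ and $J_l\ge e^{64n}\eta^{-144}$ for all large $l$, every screened selector satisfies*

$$\mathrm{Ex}(P,\varepsilon)\ge-\ln(1-H+6\eta)-2\eta. \tag{14}$$

*(b) Every selector satisfies $\mathrm{Ex}(P,\varepsilon)\ge-\ln(1-H/\rho_n)\ge\varepsilon^2/(2\rho_n)$. In particular, $R(f_{\sigma^*})\to OPT$ almost surely.*

*(c) If $\mu$ has a density, every selector satisfies $\mathrm{Ex}(P,\varepsilon)\ge I(P,\varepsilon)$.*

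**Proof.** For bounded $\phi$, define

$$q(x,t)=1-\cosh t+m(x)\sinh t,\qquad G(\phi)=\int q(x,\phi(x))\,d\mu(x)=1-Ee^{-y\phi(x)}.$$

The function $t\mapsto q(x,t)$ is concave and vanishes at 0. It satisfies $|\partial_tq|\le e^{|t|}$ and has supremum $h(x)$. When $|m(x)|<1$, the supremum is attained at $\operatorname{artanh}m(x)$.

We show that a large excess risk produces a regular function $\phi$ with large $G(\phi)$ whose sample correlation with the labels is at most slightly positive. The first step bounds the probability that such a function exists.

*Step 1: a uniform Chernoff bound.* Fix $M_0>0$, $s\ge0$ and $t<1$. Let $E_l$ be any event on which there is a function $\phi$, possibly depending on the sample, with

$$|\phi|\le M_0,\qquad\operatorname{Lip}\phi\le M_0/a_l,\qquad G(\phi)\ge t,\qquad\frac1l\sum_iy_i\phi(x_i)\le s.$$

We claim that

$$\limsup_{l\to\infty}\frac1l\ln P^l(E_l)\le s+\ln(1-t). \tag{15}$$

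Fix $\gamma>0$ and a cube $C$ with $\mu(C^c)\le\gamma$. Divide $C$ into $O(a_l^{-n})=o(l)$ cells of diameter at most $\gamma a_l/M_0$. On $C$, each $\phi$ as above is within $2\gamma$ of a function $\bar\phi$ that is constant on cells and takes values in $\gamma\mathbb Z\cap[-M_0,M_0]$.

Put $u(x,y)=y\bar\phi(x)-2\gamma$ on $C$, and $u=-M_0$ elsewhere. Then $u(x,y)\le y\phi(x)$ and

$$Ee^{-u}\le e^{4\gamma}(1-t)+\gamma e^{M_0}.$$

The possible functions $u$ form a deterministic family of size $e^{o(l)}$. For each of them, Markov's inequality gives $P^l\{\sum_iu(x_i,y_i)\le ls\}\le e^{ls}(Ee^{-u})^l$. A union bound, followed by $\gamma\to0$, proves (15).

*Step 2: a fixed score function.* Fix $\eta\in(0,1)$ and put $M=\ln(2/\eta)\le1/\eta$. Clip $\operatorname{artanh}m$ to $[-M,M]$. Where clipping occurs, the resulting value of $q$ is at least $1-1/\cosh M\ge h-\eta$. Approximation in $L^1(\mu)$ then gives a deterministic function $\theta$, with $|\theta|\le M$ and a finite Lipschitz constant $L$, such that

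$$\int\big(h(x)-q(x,\theta(x))\big)\,d\mu(x)\le2\eta.$$

The integrand is non-negative. By concavity, every measurable $w:\mathbb R^n\to[0,1]$ satisfies

$$G(w\theta)\ge\int w\,q(x,\theta(x))\,d\mu\ge\int wh\,d\mu-2\eta. \tag{16}$$

Now consider a sample and a scale $\sigma\in[a_l,b_l]$ with $\mathcal E(f_\sigma)\ge\varepsilon$. Let $A=\{f_\sigma m<0,\ \theta m>0\}$. On $\{\theta m\le0\}$ we have $q(x,\theta(x))\le0$, so the integral of $h$ over that set is at most $2\eta$. By (1) and (5),

$$\int_Ah\,d\mu\ge H-2\eta,\qquad\theta F_\sigma\le0\ \text{ on }A. \tag{17}$$

In the remaining steps, $o(1)$ is uniform in the sample and in $\sigma\in[a_l,b_l]$.

*Step 3: screened scales.* Suppose that $\Delta(\sigma)\le J_l^{-1/2}$ and $J_l\ge e^{64n}\eta^{-144}$. Put $r^2=2n+4\ln(1/\eta)$. Let $U$ be the open $r\sigma$-neighbourhood of $A$, and define

$$w=g_\sigma*1_U,\qquad\phi=g_\sigma*(\theta1_U).$$

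Then $|\phi|\le M$, $\operatorname{Lip}\phi\le M/\sigma$, and $|\phi-w\theta|\le L\sigma\sqrt n$.

A standard Gaussian vector has norm at least $r$ with probability at most $2^{n/2}e^{-r^2/4}\le\eta$. Hence $w\ge1-\eta$ on $A$, and (16) and (17) give

$$G(\phi)\ge H-5\eta-o(1).$$

Suppose that $z\in U$ and $\theta(z)F_\sigma(z)>0$. By (17) and continuity, $\theta F_\sigma$ vanishes somewhere within distance $r\sigma$ of $z$. So either $|\theta(z)|\le Lr\sigma$, or $z$ belongs to the set $\Omega$ of Theorem 2. Since $\int|F_\sigma|\le1$ and $e^{4r^2}=e^{8n}\eta^{-16}$,

$$\frac1l\sum_iy_i\phi(x_i)=\int_U\theta F_\sigma\,dz\le Lr\sigma+Me^{4r^2}J_l^{-1/8}\le o(1)+\eta.$$

Applying (15) with $s=2\eta$ and $t=H-6\eta$ proves (14). If $J_l\to\infty$, we may let $\eta\to0$. This proves (a).

*Step 4: arbitrary scales.* Take $\beta=1/\rho_n$ for (b) and $\beta=1$ for (c). Define

$$\phi(z)=\beta\int_A\theta(x)k_\sigma(x,z)\,d\mu(x),\qquad v(z)=\beta\int_Ak_\sigma(x,z)\,d\mu(x),\qquad w=\min(v,1).$$

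By Theorem 1(a) and (9), $|\phi|\le M\rho_n$, $\operatorname{Lip}\phi\le MC_n/\sigma$, and $|\phi-v\theta|\le LC_n\sigma$. By (17),

$$\frac1l\sum_iy_i\phi(x_i)=\beta\int_A\frac{\theta F_\sigma}{p_\sigma}\,d\mu\le0.$$

Next, $0\le v-w\le(\beta W_\sigma-1)^+$. In case (b), the right side is zero. In case (c), let $p$ be the density. Then $W_\sigma-1=g_\sigma*(p/p_\sigma-1)$, so

$$\|W_\sigma-1\|_\mu\le\int|p-p_\sigma|\,dx=o(1).$$

In both cases, therefore, $\|v-w\|_\mu=o(1)$ and $G(\phi)=G(w\theta)+o(1)$. Finally, by (10),

$$\int vh\,d\mu=\beta\int_AT_\sigma h\,d\mu=\beta\int_Ah\,d\mu+o(1).$$

Thus (16) and (17) give $G(\phi)\ge\beta H-5\eta$ for large $l$. Apply (15) with $s=0$ and let $\eta\to0$. The remaining assertions of (b) follow from (6) and the Borel–Cantelli lemma. □

Part (c) applies to the procedure of [15] as it stands, with neither boundedness nor continuity. Part (a) also removes the density assumption. To see that the exponent is the right one, we apply Bahadur's argument [3].

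**Theorem 4.** *Suppose that one of the following holds:*

*(i) $\mu$ is non-atomic and $0<\varepsilon<\int_{\{|m|<1\}}|m|\,d\mu$;*

*(ii) $|m|<1$ almost everywhere, and $\varepsilon$ is not one of the at most countably many discontinuities of $H(P,\cdot)$.*

*Then every universally consistent strategy satisfies*

$$\limsup_{l\to\infty}-\frac1l\ln P^l\{\mathcal E(\hat f_l)\ge\varepsilon\}\le I(P,\varepsilon).$$

*Consequently, for an admissible window,*

$$\lim_{l\to\infty}\frac1l\ln P^l\{\mathcal E(f_{\sigma^*})\ge\varepsilon\}=-I(P,\varepsilon)$$

*if the selector is screened and $b_l/a_l\to\infty$, or if $\mu$ has a density.*

**Proof.** Let $\mathrm{KL}$ denote relative entropy, and let $\mathrm{kl}(u,v)$ be its value for the laws on $\{-1,1\}$ with means $u$ and $v$. For every distribution $Q$ and event $E$, the data-processing inequality gives

$$Q^l(E)\ln\frac1{P^l(E)}\le l\,\mathrm{KL}(Q\|P)+\ln2. \tag{18}$$

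We may assume that $H=H(P,\varepsilon)<1$.

*Step 1.* There are sets $A\subset\{0<|m|<1\}$ with $\int_A|m|\,d\mu>\varepsilon$ and $\int_Ah\,d\mu$ arbitrarily close to $H$. Under (ii), this follows from continuity.

Under (i), choose $t_0<1$ and a set $A_0$ with

$$\{0<|m|<t_0\}\subset A_0\subset\{0<|m|\le t_0\},\qquad\int_{A_0}|m|\,d\mu=\varepsilon.$$

The ratio $h/|m|$ increases with $|m|$. If $\lambda$ is its value at $t_0$, then $A_0$ minimizes $\int_A(h-\lambda|m|)\,d\mu$ over all $A$. Hence $A_0$ attains the infimum in (5). Now add to $A_0$ a subset of $\{0<|m|<1\}\setminus A_0$ of small positive mass.

*Step 2.* Fix such an $A$. Let $Z=1-\int_Ah\,d\mu$ and $0<t<1$. Define a probability distribution $Q$ by $Q=P/Z$ for $x\notin A$, and

$$Q(dx,y)=\frac{\sqrt{1-m(x)^2}}Z\cdot\frac{1-ty\operatorname{sgn}m(x)}2\,\mu(dx)\qquad\text{for }x\in A.$$

Direct calculation gives

$$\mathrm{KL}(Q\|P)=-\ln Z+\frac1Z\int_A\sqrt{1-m^2}\,\big(\mathrm{kl}(t,0)+t\operatorname{artanh}|m|\big)\,d\mu.$$

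This tends to $-\ln Z$ as $t\to0$, because $\sqrt{1-m^2}\operatorname{artanh}|m|$ is bounded.

*Step 3.* The input marginal of $Q$ is equivalent to $\mu$, and its regression function on $A$ is $-t\operatorname{sgn}m$. Consistency for $Q$ implies that $\mu(A\cap\{\hat f_lm>0\})\to0$ in $Q^l$-probability. So the excess risk computed under $P$ is at least $\varepsilon$ with $Q^l$-probability tending to one.

Apply (18), let $t\to0$, and then let $\int_Ah\,d\mu\to H$. This proves the first assertion. The second follows from Theorem 3, whose part (b) supplies universal consistency. □

When the exact limit holds and $I<\infty$, the least sample size $l(\varepsilon,\delta)$ in Theorem 3 of [15] is asymptotic to $\ln(1/\delta)/I(P,\varepsilon)$ as $\delta\to0$. Some noise condition is needed for exactness: if $y=1$ almost surely, the VCM never errs.

## 4. Synthetic examples and the limits of narrow windows

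### 4.1. A synthetic example with a density

The third simulation of [15] has uniform inputs on $[0,1]\times[-1,1]$, with $m=0.6$ on the upper half and $m=-0.6$ on the lower half. Since $mp$ is discontinuous, the convergence theorem of [15] does not cover it.

Here $OPT=0.2$, $h=0.2$, and $H=\varepsilon/3$ for $0<\varepsilon<0.6$. By Theorems 3 and 4, every selector in an admissible window satisfies

$$P^l\{R(f_{\sigma^*})\ge0.2+\varepsilon\}=(1-\varepsilon/3)^{\,l+o(l)}.$$

At $\varepsilon=0.03$, the exponent exceeds $10^{-2}$. The exponent $\varepsilon^2/(32\rho^2)$ of [5,6] is below $3\times10^{-5}$.

### 4.2. Distributions with structure at many scales

We now construct distributions for which a rare change in the labels misleads the method at every scale of the window simultaneously.

**Theorem 5.** *Let the window be admissible, and suppose that $b_l\le\Lambda a_l$ for infinitely many $l$. In each case below there is a compactly supported distribution $P$, depending on the window and on $\varepsilon$, for which every selector satisfies the stated bound.*

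*(a) For every $n\ge1$, $1\le\Lambda<\infty$ and $0<\varepsilon<1$,*

$$\mathrm{Ex}(P,\varepsilon)<-\tfrac12\ln(1-\varepsilon^2)\le I(P,\varepsilon).$$

*(b) For every $n\ge1$, $\Lambda=1$ and $0<\varepsilon\le1/2$,*

$$\mathrm{Ex}(P,\varepsilon)\le6\varepsilon^2/\rho_n.$$

*(c) There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $\log_2\Lambda\le e^{cn}$ and $0<\varepsilon\le1/2$,*

$$\mathrm{Ex}(P,\varepsilon)\le\varepsilon^2e^{-cn}.$$

**Proof.** Write $K(x)=e^{-|x|^2/2}$. A *pattern* consists of a finitely valued random pair $(\xi,v)\in\mathbb R^n\times(-1,1)$ and a set $S$ of values of $\xi$ such that

$$E\Big[v\,K\Big(\frac{u-\xi}s\Big)\Big]<0\qquad\text{for all }u\in S,\ s\in[1,\Lambda]. \tag{19}$$

*Step 1: from a pattern to a distribution.* Given a pattern, let $m\in(0,1)$ be a constant with $m\Pr(\xi\in S)>\varepsilon$. We construct $P$ such that every selector satisfies

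$$\mathrm{Ex}(P,\varepsilon)\le E\,\mathrm{kl}(v,m). \tag{20}$$

By compactness, the left side of (19) is at most $-3\gamma$ for some $\gamma>0$. Let $|\xi|\le D$. Take independent copies $(\xi_j,v_j)$ of the pair and set

$$X=\sum_{j\ge1}s_j\xi_j,\qquad s_j=a_{l_j},\qquad X_{<j}=\sum_{i<j}s_i\xi_i.$$

The indices $l_1<l_2<\cdots$ are chosen recursively among those with $b_l\le\Lambda a_l$. The variable $X_{<j}$ has finitely many values. Let $\pi_j$ be their least probability, and let $d_j$ be their least mutual distance, with $d_j=\infty$ if there is only one value. Choose $l_j$ so large that $s_j\le s_{j-1}/j$ when $j\ge2$, and

$$l_j\pi_j^2\ge j,\qquad\frac{d_j}{s_j}\ge4D,\qquad\exp\Big(-\frac{(d_j/s_j-4D)^2}{2\Lambda^2}\Big)\le\gamma\pi_j.$$

Then $|X-X_{<j}|\le2Ds_j$ and $|X-X_{<j}-s_j\xi_j|\le2Ds_j/(j+1)$.

Let $P$ be the law of $(X,Y)$ when $Y$ is independent of all the pairs and has mean $m$. Let $Q_j$ be its law when the conditional mean of $Y$, given all the pairs, is $v_j$. By data processing, $\mathrm{KL}(Q_j\|P)\le E\,\mathrm{kl}(v,m)$.

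Fix a realization $x$ of the series whose $j$th term has $\xi_j\in S$. Let $x_{<j}$ be its partial sum, and let $\sigma\in[s_j,\Lambda s_j]$. We split $E_{Q_j}[YK((x-X)/\sigma)]$ into two parts. Since $K$ is 1-Lipschitz, the event $X_{<j}=x_{<j}$ contributes at most

$$\Pr(X_{<j}=x_{<j})\Big(-3\gamma+\frac{4D}{j+1}\Big)\le-2\gamma\pi_j$$

for large $j$. On its complement, $|x-X|\ge d_j-4Ds_j$, so the contribution is at most $\gamma\pi_j$. The expectation is therefore at most $-\gamma\pi_j$.

Each function $K((x-\cdot)/\sigma)$ is an average of indicators of balls centred at $x$. Hence, uniformly in $\sigma$, the sample mean of $YK((x-X)/\sigma)$ differs from its expectation by at most four times the Kolmogorov distance between the empirical and true laws of $Y(1+|X-x|)$. For a sample of size $l$, that distance exceeds $t$ with probability at most $2e^{-2lt^2}$ [14]. Thus, for large $j$,

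$$Q_j^{l_j}\{f_{\sigma^*}(x)=1\}\le2e^{-\gamma^2j/8}.$$

Under $P$, the excess risk is $m\,\mu\{f_{\sigma^*}=-1\}$. By Fubini's theorem and Markov's inequality, it is at least $\varepsilon$ with $Q_j^{l_j}$-probability tending to one. Now (18) gives (20).

*Step 2: proof of (a).* Let $\xi$ be uniform on $S=\{-e,0,e\}$, where $|e|=1/4$. For $s\ge1$, the function $t\mapsto\exp(-t^2/2s^2)$ is strictly concave on $[-1/2,1/2]$. By compactness, there is $\lambda\in(0,2)$ such that

$$K\Big(\frac{u-e}s\Big)+K\Big(\frac{u+e}s\Big)<\lambda K\Big(\frac us\Big)\qquad\text{for }u\in S,\ s\in[1,\Lambda].$$

Put $v=t$ when $\xi=\pm e$, and $v=-\lambda t$ when $\xi=0$. This is a pattern for small $t>0$.

At $t=0$, the quantity $E\,\mathrm{kl}(v,\varepsilon)$ equals $-\frac12\ln(1-\varepsilon^2)$, and its derivative is $-\frac{2-\lambda}3\operatorname{artanh}\varepsilon<0$. Fix a small $t$, take $m$ slightly above $\varepsilon$, and apply (20).

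*Step 3: proof of (b).* For $n\le3$, use (a) and $-\frac12\ln(1-\varepsilon^2)\le\frac23\varepsilon^2$.

For $n\ge4$, let $\zeta$ be uniform on the sphere of radius $r$, where $r^2=\frac23(n-3)$. A coordinate $T$ of $\zeta/r$ has density $c_n(1-t^2)^{(n-3)/2}$, where

$$c_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\le\sqrt{\frac{n-1}{2\pi}}.$$

The function $\frac23t+\frac12\ln(1-t^2)$ is maximal at $t=1/2$ and has second derivative at most $-1$. For $|u|=r$, comparison with a Gaussian integral gives

$$\frac{EK(u-\zeta)}{K(u)}=e^{-r^2/2}Ee^{r^2T}<\sqrt{\frac{n-1}{n-3}}\Big(\frac34\Big)^{(n-3)/2}\le\frac8{3\rho_n}=:\omega.$$

Since $Ee^{r^2T}\ge1$, the inequality $EK(u-\zeta)<\omega K(u)$ also holds at $u=0$. Replace $\zeta$ by a finitely valued approximation on the same sphere, fine enough to preserve these strict inequalities.

Let $(\xi,v)=(0,-m)$ with probability $\omega/(1+\omega)$, and $(\xi,v)=(\zeta,m)$ otherwise. This is a pattern for $\Lambda=1$, with $S$ the whole range of $\xi$. Moreover,

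$$E\,\mathrm{kl}(v,m)\le\omega\,\mathrm{kl}(-m,m)=\omega\,m\ln\frac{1+m}{1-m}.$$

At $m=\varepsilon\le1/2$, this is at most $\frac{16\ln3}3\varepsilon^2/\rho_n<6\varepsilon^2/\rho_n$. Take $m$ slightly above $\varepsilon$ and apply (20).

*Step 4: a construction spanning many octaves.* Let $n$ be large, and put

$$\alpha=\tfrac1{120},\qquad\alpha_0=\tfrac\alpha{16},\qquad N=\lfloor e^{n\alpha_0^2/8}\rfloor,\qquad J=\lfloor N^{1/20}\rfloor,\qquad p=4N^{-1/10}.$$

There are unit vectors $e_{j,i}$, for $1\le j\le J$ and $1\le i\le N$, whose mutual inner products are at most $\alpha_0$ in absolute value. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability of a pair by $2e^{-n\alpha_0^2/2}$, and there are fewer than $\frac12e^{n\alpha_0^2/2}$ pairs. Put $e_{j,0}=0$.

Let $i_1,\dots,i_J$ be independent digits, each equal to 0 with probability $p$ and otherwise uniform on $\{1,\dots,N\}$. Define

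$$\xi=\sqrt{\tfrac25\ln N}\,\sum_{j=1}^J2^je_{j,i_j}.$$

Put $v=m$ if no digit is zero, and $v=-m$ otherwise. Let $S$ be the set of values of $\xi$ with no zero digit.

Fix $u\in S$ and $s\in[1,2^J]$, and write $t_j=4^j\ln N/(5s^2)$. Some index $j_0$ satisfies $\frac15\ln N\le t_{j_0}\le\frac45\ln N$. Set $\nu_j=0$ if $i_j$ equals the $j$th digit of $u$, $\nu_j=1$ if $i_j=0$, and $\nu_j=2$ otherwise.

The expansion of $u-\xi$ has $\nu_j\le2$ coefficients at level $j$, and their size doubles from one level to the next. So the squared $\ell^1$ norm of the coefficients is at most 16 times their squared $\ell^2$ norm. It follows that

$$(1-\alpha)\sum_j\nu_jt_j\le\frac{|u-\xi|^2}{2s^2}\le(1+\alpha)\sum_j\nu_jt_j. \tag{21}$$

*Step 5: proof of (c).* Let $\Sigma_\pm=E[K((u-\xi)/s)\,1\{v=\pm m\}]$ and $\chi(t)=N^{-1}+(1-N^{-1})e^{-2t}$. Use (21), and retain in $\Sigma_-$ only the event that $i_{j_0}$ is the sole zero digit. This gives

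$$\Sigma_+\le(1-p)^J\prod_j\chi((1-\alpha)t_j),$$

$$\Sigma_-\ge p(1-p)^{J-1}e^{-(1+\alpha)t_{j_0}}\prod_{j\ne j_0}\chi((1+\alpha)t_j).$$

For every $t>0$,

$$\frac{\chi((1-\alpha)t)}{\chi((1+\alpha)t)}\le\min\{e^{4\alpha t},\,1+Ne^{-t}\}.$$

The $t_j$ not exceeding $2\ln N$ have sum at most $\frac83\ln N$. For the others, $\sum Ne^{-t_j}\le2/N$. Hence the product of these ratios over $j\ne j_0$ is at most $2N^{32\alpha/3}$. At $t=t_{j_0}$,

$$e^{(1+\alpha)t}\chi((1-\alpha)t)\le N^{-1}e^{(1+\alpha)t}+e^{-(1-3\alpha)t}\le2N^{-(1-4\alpha)/5}.$$

Since $(1-4\alpha)/5-32\alpha/3>1/10$, we obtain

$$\frac{\Sigma_+}{\Sigma_-}\le\frac{1-p}p\cdot4N^{-1/10}<1.$$

Thus (19) holds for every $\Lambda\le2^J$.

Take $m=3\varepsilon/2\le3/4$, so that $\mathrm{kl}(-m,m)\le6\varepsilon^2$. A zero digit occurs with probability at most $Jp\le4N^{-1/20}$, so $m\Pr(\xi\in S)>\varepsilon$ for large $n$. By (20),

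$$\mathrm{Ex}(P,\varepsilon)\le24\varepsilon^2N^{-1/20}.$$

For any fixed $0<c<\alpha_0^2/160$ and all large $n$, we have $J\ge e^{cn}$ and $24N^{-1/20}\le e^{-cn}$. This proves (c). □

Theorems 3 and 5 together describe the effect of the window.

**Corollary 1.** *Consider admissible windows.*

*(a) In every dimension, a selector with $\mathrm{Ex}(P,\varepsilon)\ge I(P,\varepsilon)$ for all $P$ and $\varepsilon$ exists if and only if $b_l/a_l\to\infty$.*

*(b) Fix $0<\varepsilon\le1/2$. The least integer $J$ such that every window of ratio $2^J$ has a selector with $\inf_P\mathrm{Ex}(P,\varepsilon)\ge\varepsilon^2/4$ is $e^{\Theta(n)}$ as $n\to\infty$.*

*(c) If $a_l=b_l$ and $0<\varepsilon\le1/2$, then*

$$\tfrac12\varepsilon^2(3/4)^{n/2}\le\inf_P\mathrm{Ex}(P,\varepsilon)\le6\varepsilon^2(3/4)^{n/2}.$$

**Proof.** Part (a) follows from Theorems 3(a) and 5(a), and part (c) from Theorems 3(b) and 5(b). In (b), the lower bound is Theorem 5(c). For the upper bound, take $\eta=\varepsilon^2/32$ in (14), whose right side is at least $H-8\eta\ge\varepsilon^2/4$. □

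**Remark 2.** For averages over balls, $L^1$ bounds that are uniform in the measure are characterized by configurations of balls with a common point [1]. The pattern in Step 3 is a Gaussian analogue of such a configuration. The value of $\rho_n$ was suggested by viewing $W_\sigma(z)$ as a diversity of order zero and using the maximization theorem of Leinster and Meckes [11]. The proof of Theorem 1 does not depend on that theorem.

## 5. Conclusion and discussion

We have strengthened the convergence theorem of [15] to exponential bounds for every distribution and every selector in an admissible window. With a window of diverging ratio and the screening (13), the exponent is dimension-free. Under the conditions of Theorem 4, it is also exact and optimal among universally consistent strategies. A window of bounded ratio cannot give this guarantee, although it suffices for inputs with a density.

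Theorems 3–5 keep $n$, $P$ and $\varepsilon$ fixed as $l\to\infty$, and their remainders are not uniform in $P$. An admissible window eventually spans at most $n^{-1}\log_2l$ octaves. Corollary 1(b) therefore shows that, in high dimension, windows wide enough for the worst case require extremely large samples. The constants in its upper and lower bounds are far apart.

We have not determined the exact exponent for all $\varepsilon$ when part of the input space is noiseless. We also do not know whether cross-validation alone has a dimension-free exponent on a window of diverging ratio.
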